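# On the f-entropies with the Tightest Relation to the Posterior Bayes Error

Claude

*Autonomous unpublished manuscript*

## Summary

The value of a conditional entropy confines the posterior Bayes error to an interval. The mean length of this interval is the average inaccuracy of Morales and Vajda. Horáček proved that the quadratic entropy minimizes a smooth approximation of this quantity among f-entropies.

We solve the minimization problem without approximation, for every number $r\ge2$ of classes and every nonnegative convex penalty on the length that vanishes exactly at zero. The optimal f-entropy is unique up to scale, and its summand is a parabola, possibly continued by a tangent line. For the average inaccuracy itself the optimum is never the quadratic entropy, and its value is given by a cubic equation. We also solve the problem when concavity of the entropy is replaced by the weaker requirement of a maximum at the uniform distribution.

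Finally, we characterize the penalties for which the quadratic entropy is an optimal f-entropy. For the $q$-th power of the length this happens exactly when $r\ge4$ and $q$ reaches a threshold $q_r>2$. For the maximal length it happens exactly when $r\ge3$.

**Keywords:** generalized entropy, f-entropy, Bayes error, average inaccuracy, maximal inaccuracy, quadratic entropy

## 1. Introduction

Consider a random variable $X$ with $r\ge2$ possible values and an observation $Z$. We write $\Delta_r$ for the set of distributions on $r$ points, $\rho=(r-1)/r$ and $u_+=\max\{u,0\}$. The Bayes error of $p\in\Delta_r$ is $e(p)=1-\max_i p_i\in[0,\rho]$. For an entropy $H$, the posterior Bayes error and the conditional entropy are

$$e_B(X|Z)=\mathbb E\,e\big(p(\cdot|Z)\big),\qquad H(X|Z)=\mathbb E\,H\big(p(\cdot|Z)\big).$$

Sharp inequalities between these quantities go back to Fano [1] and Kovalevsky [2] for Shannon's entropy. Ben-Bassat [3] and Vajda and Vašek [4] treated more general entropies. Vajda and Zvárová [5] compared the accuracy of the bounds given by Shannon's entropy and by the quadratic entropy $H_2(p)=1-\sum_i p_i^2$. Morales and Vajda [6] evaluated the average inaccuracy of power entropies, and their numerical comparison favoured $H_2$. They also obtained tighter estimates from a different family, the alternative power entropies.

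The work closest to ours is that of Horáček [7], who considered all f-entropies in the sense of Zvárová [8]. He replaced the polygonal lower bound on the conditional entropy by a smooth curve and proved that $H_2$ minimizes the resulting approximate average inaccuracy. This does not determine the minimizer of the exact average inaccuracy.

We improve his theorem in three respects. We remove the approximation, we admit convex penalties in place of the length of the interval, and we admit nonconcave entropies that are maximal at the uniform distribution. Theorem 1 shows that the last two changes alone preserve the optimality of $H_2$. Removing the approximation changes the answer. Our main result, Theorem 2, gives the exact minimizers, and Theorem 3 completes it in the nonconcave binary case. Theorems 4 and 5 determine when $H_2$ remains optimal. All optimality statements refer to the two classes of entropies defined in the next section.

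## 2. The f-entropy

Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Csiszár's f-divergence [9] between the law of $(X,X)$ and the product of its marginals equals

$$H(p)=\sum_{i:\,p_i>0}p_i\psi(p_i),\qquad \psi(x)=xf(1/x)+f(0)(1-x),\quad 0<x\le1. \tag{1}$$

We call $\psi$ the *profile* of $H$. It is convex and $\psi(1)=0$. It is nonincreasing, because $\psi(1/u)=f(0)+(f(u)-f(0))/u$. Conversely, every function with these three properties is a profile: take $f=0$ on $[0,1]$ and $f(u)=u\psi(1/u)$ for $u\ge1$.

Let $-w$ be the right derivative of $\psi$, and let $\mu$ be the measure on $(0,1]$ with $\mu((x,1])=w(x)$ for $0<x<1$. Then

$$\psi(x)=\int j_t(x)\,d\mu(t),\qquad j_t(x)=(t-x)_+. \tag{2}$$

This classical representation is a standard tool for f-divergences; see [10]. We write $a=\psi(1/r)$ for the entropy of the uniform distribution and consider two classes.

* The class $\mathcal F$ of *f-entropies* consists of the functions (1) for which $\psi\not\equiv0$ and $(f(u)-f(0))/u$ is concave on $[1,\infty)$.
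* The class $\mathcal G_r$ consists of the functions (1) for which $\max_{\Delta_r}H=a>0$.

The concavity condition in $\mathcal F$ is equivalent to

$$x^2w(x)\ \text{ is nondecreasing on }(0,1). \tag{3}$$

Since $w$ is also nonincreasing and not identically zero, it is then continuous and positive, with $w(1-)>0$. The generator constructed above therefore has a corner at 1, and $\mathcal F$ is exactly the class studied in [7]. For its members $x\psi(x)$ is concave, being the perspective of the concave function $u\mapsto\psi(1/u)$. Hence they are concave and symmetric, and $\mathcal F\subset\mathcal G_r$. Nonconcave functions of the form (1) were considered in [5].

Our minimizers belong to the family

$$S_{\kappa,s}(p)=H_2(p)-\kappa s^2+\kappa\,\big(s-e(p)\big)_+^2. \tag{4}$$

Throughout the paper the parameters have the following ranges:

* for $r\ge3$, $\kappa\in\{1,1/\rho\}$ and $0\le s\le1/3$;
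* for $r=2$, $\kappa=1$ and $0\le s\le1/2$.

Put $\tau=1-s$. At most one coordinate of $p$ exceeds $\tau$, so (4) has the form (1) with

$$\psi_{\kappa,s}(x)=1-\kappa s^2-x+\kappa\,\frac{(x-\tau)_+^2}{x}. \tag{5}$$

For $\kappa=1$ the summand $x\psi_{1,s}(x)$ equals $x(1-s^2-x)$ up to $\tau$ and follows the tangent line $\tau^2(1-x)$ afterwards. This shape is familiar from Huber's loss [11].

**Lemma 1.** *The function $S_{\kappa,s}$ is concave on $\Delta_r$ and belongs to $\mathcal G_r$. The function $S_{1,s}$ is strictly concave and belongs to $\mathcal F$.*

*Proof.* We have $w=1$ on $(0,\tau]$ and $w(x)=1-\kappa+\kappa\tau^2/x^2$ on $[\tau,1)$. This function is nonincreasing, and it is nonnegative because $\kappa(1-\tau^2)\le1$. So (5) is a profile, and (3) holds if $\kappa=1$.

Along a segment of $\Delta_r$ with direction $v$, the function (4) is continuously differentiable and piecewise quadratic. Its second derivative is $-2\|v\|^2$ or $-2\|v\|^2+2\kappa v_i^2$ for a single index $i$. Since the coordinates of $v$ sum to zero, the Cauchy–Schwarz inequality gives $v_i^2\le\rho\|v\|^2$. This proves both concavity statements. By symmetry, the maximum $\rho-\kappa s^2>0$ is attained at the uniform distribution. ∎

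## 3. The average inaccuracy

Let $H\in\mathcal G_r$. The attainable pairs $(e_B(X|Z),H(X|Z))$ form the convex set

$$\mathcal R=\operatorname{conv}\{(e(p),H(p)):p\in\Delta_r\}\subset[0,\rho]\times[0,a].$$

Denote by $H^+(e)$ and $H^-(e)$ the supremum and infimum of its vertical section at $e$. The function $H^+$ is concave and $H^-$ is convex. Both equal $0$ at $0$ and $a$ at $\rho$, so both are nondecreasing.

Let $W(y)$ be the length of the horizontal section at height $y$, that is, of the interval of errors compatible with $H(X|Z)=y$. The function $W$ is concave on $[0,a]$.

A *penalty* is a convex function $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(0)=0$ and $\Lambda(u)>0$ for $u>0$. We define

$$AI_\Lambda(H)=\frac1a\int_0^a\Lambda(W(y))\,dy. \tag{6}$$

Multiplying $H$ by a positive constant does not change this quantity. For $\Lambda(u)=u$ it is the average inaccuracy of [6, 7], denoted by $AI(H)$. For $0\le u\le\rho$ we can write

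$$\Lambda(u)=\int(u-c)_+\,d\nu(c), \tag{7}$$

where $\nu$ is the finite measure on $[0,\rho)$ for which $\nu([0,u))$ is the left derivative $\Lambda'(u)$.

For a function $g$ on $(0,1]$ put $M_0g=g(1)$ and

$$M_eg=(1-e)\,g(1-e)+e\,g\Big(\frac e{r-1}\Big),\qquad 0<e\le\rho.$$

Let $e\mapsto N_eg$ be the piecewise linear interpolation of the values $g(1/k)$ at the points $e=1-1/k$, $k=1,\dots,r$.

The point $(e,M_e\psi)$ lies in $\mathcal R$, as it comes from the distribution $(1-e,\frac e{r-1},\dots,\frac e{r-1})$. The point $(e,N_e\psi)$ also lies in $\mathcal R$, as it comes from posteriors that are uniform on subsets. Thus

$$H^+(e)\ge M_e\psi,\qquad H^-(e)\le N_e\psi. \tag{8}$$

For concave $H$ both relations are equalities; we recall the argument (cf. [4, 6, 7]). Averaging all coordinates but a largest one gives $H(p)\le M_{e(p)}\psi$, and $M_e\psi$ is concave in $e$. Next, a decreasingly ordered $p$ is a mixture of the uniform distributions on $\{1,\dots,k\}$, and $e(p)$ is affine on such vectors. Since $N_e\psi$ is convex in $e$, we get $H(p)\ge N_{e(p)}\psi$. Both inequalities pass to the convex hull.

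For $H_2$ we have $a=\rho$, $H^-(e)=e$ and

$$H^+(e)=Q(e):=2e-e^2/\rho.$$

At the level $y=\rho z(2-z)$, $0\le z\le1$, the width is $W(y)=\rho z(1-z)$. Using the symmetry $z\leftrightarrow1-z$ we obtain

$$AI_\Lambda(H_2)=\int_0^1\Lambda\big(\rho z(1-z)\big)\,dz,\qquad AI(H_2)=\frac\rho6. \tag{9}$$

The approximation of [7] replaces $H^-(e)$ by $\psi(1-e)$. We write $\widetilde{AI}_\Lambda$ for (6) computed from the convex region between this curve and $H^+$. For $H_2$ nothing changes.

The next formula is the chord-length identity for the covariogram of a convex set [12].

**Lemma 2.** *For $H\in\mathcal G_r$,*

$$a\,AI_\Lambda(H)=\int\!\!\int_0^{\rho-c}\big[H^+(e)-H^-(e+c)\big]_+\,de\,d\nu(c). \tag{10}$$

*The same holds for $\widetilde{AI}_\Lambda$ with $\psi(1-e-c)$ in place of $H^-(e+c)$.*

*Proof.* The horizontal sections of $\mathcal R\cap(\mathcal R-(c,0))$ have lengths $(W(y)-c)_+$. As both bounds are nondecreasing, the vertical sections have lengths $[H^+(e)-H^-(e+c)]_+$. Compute the area in both ways and use (7). The approximate region is treated identically. ∎

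The theorem of [7] is the case $\Lambda(u)=u$, $H\in\mathcal F$ of the following statement.

**Theorem 1.** *For every $r\ge2$, every penalty $\Lambda$ and every $H\in\mathcal G_r$, we have $\widetilde{AI}_\Lambda(H)\ge\widetilde{AI}_\Lambda(H_2)$.*

*Proof.* By (8) and Lemma 2 it suffices to prove

$$M_e\psi-\psi(1-e')\ge\frac a\rho\,\big(Q(e)-e'\big)\qquad\text{for }0<e<\rho,\ \ e\le e'\le Q(e).$$

The difference of the two sides is concave in $e'$, so we check the endpoints. For $e'=Q(e)$ this is Jensen's inequality.

For $e'=e$ we compare chords, as in [7]. The left side is $e[\psi(\frac e{r-1})-\psi(1-e)]$. The interval $[\frac e{r-1},1-e]$ has length $1-e/\rho$, and its endpoints lie to the left of the corresponding endpoints of $[1/r,1]$. By convexity, the left side is at least $e(1-e/\rho)\,a/\rho$, as required. ∎

## 4. The tightest f-entropy

Fix a penalty $\Lambda$ and a value of $\kappa$. By Lemma 1, the exact upper and lower bounds for $S_{\kappa,s}$ are

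$$U_s(e)=Q(e)-\kappa s^2+\kappa(s-e)_+^2,\qquad L_s(e)=e-\kappa s^2\min\{2e,1\}. \tag{11}$$

The function $L_s$ is strictly increasing. For $r\ge3$ we shall use

$$U_s(1/3)-L_s(1/2)=\frac16-\frac1{9\rho}\ge0. \tag{12}$$

For $0\le c<\rho$ put

$$D_c(e)=U_s(e)-L_s(e+c),\qquad I_c=\{e\in[0,\rho-c]:D_c(e)>0\}.$$

The function $D_c$ is concave and nonpositive at both ends of its domain. Hence $I_c$ is an open interval, possibly empty, whose endpoints are zeros of $D_c$. Define $\lambda(s)=AI_\Lambda(S_{\kappa,s})$ and

$$E(s)=\lambda(s)+\int\!\!\int_{I_c}\big[(1-e/s)_+-(1-2e-2c)_+\big]\,de\,d\nu(c), \tag{13}$$

where $(1-e/s)_+$ means $0$ when $s=0$. We call $s$ *critical* if either $s>0$ and $E(s)=0$, or $s=0$ and $E(0)\ge0$.

**Lemma 3.** *Each $D_c$ has at most two zeros. A critical value exists, and every critical value is smaller than $1/2$.*

*Proof.* A concave function with three zeros vanishes on an interval. There $U_s$ would be affine with slope at most 1. By (11), $U_s$ can be affine only on a part of $[0,s]$ and only for $\kappa=1/\rho$, and then its slope is $2-2s/\rho\ge1$. So both $U_s$ and $L_s(\cdot+c)$ would have slope 1. This forces $r=3$, $s=1/3$, $e+c\ge1/2$ and $D_c(e)=1/6-c$. Then $c=1/6$ and $e\ge1/3=s$ on the whole interval, a contradiction.

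Dominated convergence in (10) and (13) now shows that $E$ is continuous. It remains to examine its sign at the largest permitted $s$.

For $r=2$ and $s=1/2$, the bracket in (13) is nonnegative. Thus $E(1/2)\ge\lambda(1/2)>0$.

Let $r\ge3$ and $s=1/3$. For $c\ge1/6$ the bracket is nonnegative. For $c<1/6$ its negative part is a triangle with base $[2c,1/2-c]$ and height $1/3-2c$. The inner integral in (13) is therefore at least $-3(1/6-c)_+^2$.

By (12), the width of $S_{\kappa,s}$ at the level $L_s(1/2)$ is at least $1/6$. Being concave, $W$ lies above a triangle with base $[0,a]$ and height $1/6$. Hence

$$\frac1a\int_0^a(W(y)-c)_+\,dy\ge3(1/6-c)_+^2 .$$

Integration with respect to $\nu$ gives $E(1/3)\ge0$.

In both cases, either $E(0)\ge0$ or the intermediate value theorem gives a positive zero of $E$. ∎

For nonconcave entropies we need a modified upper functional. Put

$$M_e^*=\frac es\,M_s\quad\text{if }\kappa=1/\rho\text{ and }e<s,\qquad M_e^*=M_e\quad\text{otherwise}.$$

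By (8) and the concavity of $H^+$, every $H\in\mathcal G_r$ satisfies $H^+(e)\ge M_e^*\psi$. Equality holds for $S_{\kappa,s}$, because $U_s$ is linear on $[0,s]$ when $\kappa=1/\rho$.

The next lemma handles all the corners of the polygonal lower bound and takes the place of the smooth approximation.

**Lemma 4.** *Let $r\ge3$, $2\le k\le r-1$ and $1/(k+1)<t<1/k$. Put $g(x)=(x-1/r)\mathbf 1_{\{x<t\}}$. Then for every $c\in[0,\rho)$,*

$$\int_{I_c}M_e^*g\,de\le\int_{I_c}N_{e+c}\,g\,de.$$

*Proof.* We use the variable $\xi=\rho-e$ and the constants

$$\alpha=\frac1{k+1}-\frac1r,\qquad\beta=\frac1k-\frac1r,\qquad d=\beta-\alpha\le\frac16.$$

We have $N_{e+c}\,g=n(\xi-c)\ge0$, where $n(\eta)=\eta$ on $[0,\alpha]$, $n$ falls linearly to $0$ on $[\alpha,\beta]$, and $n=0$ beyond $\beta$.

If $\xi<\beta$, then $e>1/2>s$, and

$$M_e^*g\le1-Q(e)-1/r=\xi^2/\rho,\qquad D_c(e)=\xi-c-\xi^2/\rho. \tag{14}$$

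If $\xi\ge\beta$, then $1-e>t$. Since also $1-s>t$, we have

$$M_eg=-\frac{e\,\xi}{r-1},\qquad M_e^*g\le0. \tag{15}$$

We may assume that $I_c$ is nonempty and corresponds to $\xi_0<\xi<\xi_1$. If $\xi_0\ge\beta$, the claim follows from (15). So let $\xi_0<\beta$. Then (14) gives $\xi_0-c=\xi_0^2/\rho$.

Suppose first that $c\ge d$. For $e\in I_c$ with $\xi<\beta$ we have $\xi-c<\alpha$, and so $n(\xi-c)=\xi-c>\xi^2/\rho$. Together with (14) and (15), this proves the inequality pointwise.

Now let $c<d$. Then $c<1/6$, and (12) gives $1/3\in I_c$. Consequently $[1/3,1/2]\subset I_c$ and $\xi_1-c>\rho-1/2\ge\beta$. We distinguish two cases.

If $k\le r-2$, put $m=r-k\ge2$. Since $r-1\ge m+1$,

$$\frac{\beta^2}{\rho\alpha}=\frac{m^2}{(r-1)(m-1)}\cdot\frac{k+1}{k^2}\le\frac43\cdot\frac34=1.$$

In particular $\xi_0-c\le\alpha$. Using $\xi_0\le\rho$, we obtain

$$\int_{I_c}N_{e+c}\,g\,de=\frac{\alpha\beta}2-\frac{\xi_0^4}{2\rho^2}\ge\frac{\beta^3-\xi_0^3}{2\rho}\ge\int_{\xi_0}^\beta\frac{\xi^2}\rho\,d\xi\ge\int_{I_c}M_e^*g\,de.$$

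If $k=r-1$, then $\beta=\rho/(r-1)^2\le1/6$. On $[1/3,1/2]$ we have $M_e^*=M_e$ and $\xi\ge\beta$. Thus (14) and (15) give

$$\int_{I_c}M_e^*g\,de\le\frac{\beta^3}{3\rho}-\frac{\beta}{18(r-1)}=\frac{\beta^2}{3(r-1)^2}-\frac\beta{18(r-1)}\le0.$$

Since $N_{e+c}\,g\ge0$, the proof is complete. ∎

**Theorem 2.** *Let $\Lambda$ be a penalty.*

*(a) Let $r\ge2$ and $\kappa=1$. There is exactly one critical value $s$, and*

$$AI_\Lambda(H)\ge AI_\Lambda(S_{1,s})\qquad\text{for all }H\in\mathcal F.$$

*Equality holds if and only if the profile of $H$ is a positive multiple of $\psi_{1,s}$.*

*(b) Let $r\ge3$ and $\kappa=1/\rho$. A critical value exists, and for every critical $s$,*

$$AI_\Lambda(H)\ge AI_\Lambda(S_{1/\rho,s})\qquad\text{for all }H\in\mathcal G_r.$$

*(c) If $E(0)\ge0$, the minimizers of $AI_\Lambda$ in $\mathcal G_r$ are exactly the positive multiples of $H_2$.*

*Proof.* Take a critical $s$, which exists by Lemma 3. Note that $\tau>1/2$. Define

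$$\ell(g)=\int\!\!\int_{I_c}\big[M_e^*g-N_{e+c}\,g\big]\,de\,d\nu(c)-\lambda(s)\,g(1/r).$$

This functional is integration against a finite signed measure on $(0,1]$. Put $G(t)=\ell(j_t)$. The function $G$ is Lipschitz, and its left derivative is $G'(t)=\ell(\mathbf 1_{(0,t)})$.

Restricting the inner integral in (10) to $I_c$, we get for every $H\in\mathcal G_r$

$$a\,\big[AI_\Lambda(H)-\lambda(s)\big]\ge\ell(\psi)=\int G\,d\mu. \tag{16}$$

The last equality follows from (2) by Tonelli's theorem applied to each term of $\ell$. The terms are finite because $M_e^*\psi$ and $N_e\psi$ lie in $[0,a]$. For $S_{\kappa,s}$ nothing is lost in the restriction, so

$$\ell(\psi_{\kappa,s})=0. \tag{17}$$

We first establish two properties of $G$. Let $\theta(e)=\nu\{c:e\in I_c\}$. The concave function $D_0$ vanishes at $0$ and $\rho$, so by Lemma 3 it is positive between them. Every $e\in(0,\rho)$ therefore belongs to $I_c$ for all small $c$. As $\Lambda'(u)>0$ for $u>0$, it follows that $\theta(e)>0$.

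**(i)** *$G$ is convex on $[1/2,1]$, and strictly convex there if $M^*=M$.*

On this interval $N_ej_t$ and $j_t(1/r)$ are affine in $t$, while $M_e^*j_t$ is convex in $t$. If $M^*=M$, then $G$ differs by an affine function from $\int_0^\rho(1-e)(t-1+e)_+\theta(e)\,de$, which is strictly convex there.

**(ii)** *If $G(1/2)\ge0$, then $G\ge0$ on $(0,1/2]$. If $M^*=M$ and $G(1/2)>0$, then $G>0$ on $(0,1/2]$.*

For $t\le1/r$ we have $G(t)=\int_0^\rho M_e^*j_t\,\theta(e)\,de$. This is nonnegative, and it is positive if $M^*=M$. For almost all $t\in(1/r,1/2)$, Lemma 4 gives

$$(t-1/r)\,G'(t)-G(t)=\ell\big((x-1/r)\mathbf 1_{\{x<t\}}\big)\le0.$$

So $G(t)/(t-1/r)$ is nonincreasing on $(1/r,1/2]$, and (ii) follows.

*The case $s=0$.* Here $M^*=M$ and $\psi_{\kappa,0}=j_1$, so $G(1)=0$ by (17). Moreover,

$$G'(1)=\int\!\!\int_{I_c}(1-2e-2c)_+\,de\,d\nu(c)-\lambda(0)=-E(0)\le0.$$

By (i) and (ii), $G>0$ on $(0,1)$. Hence the right side of (16) is nonnegative, and it vanishes only if $\mu$ is concentrated at 1. This proves (c), as well as the inequalities and the equality statement in (a) and (b) for $s=0$.

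*The case $s>0$.* Consider

$$\chi(x)=\min\Big\{1,\frac{\tau(1-x)}{sx}\Big\}=\frac\tau s\int_\tau^1\mathbf 1_{\{x<t\}}\frac{dt}{t^2}.$$

We have $M_e^*\chi=\min\{e/s,1\}$, $N_e\chi=\min\{2e,1\}$ and $\chi(1/r)=1$. Therefore $\ell(\chi)=-E(s)=0$. Furthermore,

$$\psi_{\kappa,s}=\kappa j_\tau-(\kappa-1)j_1+\kappa s\tau\chi.$$

Together with (17), these identities give

$$\int_\tau^1\frac{G'(t)}{t^2}\,dt=0,\qquad\kappa\,G(\tau)=(\kappa-1)\,G(1). \tag{18}$$

Let $\kappa=1/\rho$. Then $M_e^*$ involves only points not exceeding $\tau$, so $G$ is affine on $[\tau,1]$. By (18) it vanishes there. By (i) and (ii), $G\ge0$ on $(0,1]$, and (16) proves (b).

Let $\kappa=1$. Then $G(\tau)=0$. By (i) and (18) there is $t_0\in(\tau,1)$ such that $G'<0$ on $(1/2,t_0)$ and $G'>0$ on $(t_0,1)$. With (ii), this gives $G>0$ on $(0,\tau)$. Fubini's theorem and (18) yield

$$\begin{aligned}\int G\,d\mu&=\int_{(0,\tau)}G\,d\mu+\int_\tau^1G'(t)\,w(t)\,dt\\&=\int_{(0,\tau)}G\,d\mu+\int_\tau^1\frac{G'(t)}{t^2}\,\big[t^2w(t)-t_0^2w(t_0)\big]\,dt.\end{aligned}$$

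For $H\in\mathcal F$ both integrands are nonnegative, the second one by (3). This is the usual single sign change argument (cf. [13]). By (16), $S_{1,s}$ is a minimizer.

Equality requires $w$ to be constant on $(0,\tau)$ and $t^2w(t)$ to be constant on $(\tau,1)$. Since $w$ is continuous, $\psi$ is then a multiple of $\psi_{1,s}$. Finally, the profiles $\psi_{1,s}$ for different $s$ are not proportional, so the critical value in (a) is unique. ∎

For the average inaccuracy, the equation $E(s)=0$ is a cubic.

**Corollary 1.** *Let $s_\kappa$ be the unique root in $(0,1/2)$ of*

$$2\kappa s^3-6\rho s+3\rho-2\rho^2=0. \tag{19}$$

*Then*

$$\min_{\mathcal F}AI=\frac14-\frac{s_1}2<AI(H_2)\quad(r\ge2),\qquad\min_{\mathcal G_r}AI=\frac14-\frac{s_{1/\rho}}2\quad(r\ge3).$$

*For $r=2$ the first minimum equals $(2-\sqrt3)/4$.*

*Proof.* Here $\nu$ is the unit mass at 0 and $I_0=(0,\rho)$. By (10), (11) and (13),

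$$\lambda(s)=\frac{\rho^2/6-\kappa s^2/4+\kappa s^3/3}{\rho-\kappa s^2},\qquad E(s)=\lambda(s)+\frac s2-\frac14.$$

As $E(0)=\rho/6-1/4<0$, every critical value is positive. The equation $E(s)=0$ reduces to (19), whose left side is strictly decreasing on $[0,1/2]$. Theorem 2 gives both minima, and its uniqueness statement gives the strict inequality. For $r=2$ the root is $s_1=(\sqrt3-1)/2$. ∎

Only the class $\mathcal G_2$ remains. Let $K_t(p)=\sum_ip_i(t-p_i)_+$ be the entropy with profile $j_t$.

**Theorem 3.** *Let $r=2$. For every penalty $\Lambda$, the minimum of $AI_\Lambda$ over $\mathcal G_2$ is attained by some $K_t$ with $2-\sqrt2\le t\le1$. For the average inaccuracy,*

$$\min_{\mathcal G_2}AI=AI(K_{3/4})=\frac{27\sqrt2-28}{256}.$$

*Proof.* Let $1/2<t\le1$ and $\delta=1-t$. For $0\le e\le1/2$,

$$\begin{aligned}K_t(1-e,e)&=\max\{e(t-e),\ 2e-2e^2-\delta\}\\&=(2t-1)e+\max\{e(\delta-e),\ (e-\delta)(1-2e)\}.\end{aligned}$$

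The first line shows that $K_t\in\mathcal G_2$ exactly when $t^2/4\le t-1/2$, that is, when $t\ge2-\sqrt2$. The maximum in the second line is nonnegative, so $K_t^-(e)=(2t-1)e$.

Given $H\in\mathcal G_2$, rescale it so that $w(1/2)=1$. Then $t=a+1/2$ lies in $(1/2,1]$. The supporting line of $\psi$ at $1/2$ gives $\psi\ge j_t$. Hence $K_t\le H\le a=K_t(1/2,1/2)$. It follows that $K_t\in\mathcal G_2$, $K_t^+\le H^+$ and $K_t^-(e)=N_e\psi\ge H^-(e)$. By (10), $AI_\Lambda(K_t)\le AI_\Lambda(H)$. Since $AI_\Lambda(K_t)$ is continuous on $[2-\sqrt2,1]$, the first assertion follows.

Let $F(t)$ be the area between the bounds for $K_t$, so that $AI(K_t)=F(t)/(t-1/2)$. The function $F$ is convex, because $K_t^+(e)$ is a supremum of convex functions of $t$ and $K_t^-(e)$ is affine in $t$.

With $b=(\sqrt2-1)t/2$, the two parabolas above have the common tangent

$$e(t-e)+(e-\delta+b)^2=2e-2e^2-\delta+2\big(e-\delta-b/\sqrt2\big)^2.$$

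For $t$ near $3/4$, the points of contact $\delta-b$ and $\delta+b/\sqrt2$ lie in $(0,1/2)$. The bound $K_t^+$ follows the tangent between them and the parabolas elsewhere. Integration gives

$$F(t)=\frac{(1-t)^3}6+\frac{(t-1/2)^3}3+\frac{3\sqrt2-4}{48}\,t^3$$

near $3/4$. Thus $F'(3/4)=4F(3/4)=(27\sqrt2-28)/256$. Convexity now gives $F(t)\ge F'(3/4)\,(t-1/2)$ throughout, with equality at $t=3/4$. ∎

Table 1 lists rounded values from Corollary 1 and Theorem 3.

| $r$ | $AI(H_2)$ | $\min_{\mathcal F}AI$ | $\min_{\mathcal G_r}AI$ |
|---|---|---|---|
| 2 | 0.0833 | 0.0670 | 0.0398 |
| 3 | 0.1111 | 0.1050 | 0.1012 |
| 4 | 0.1250 | 0.1212 | 0.1198 |
| 10 | 0.1500 | 0.1484 | 0.1483 |

*Table 1. The average inaccuracy of the quadratic entropy and the exact minima.*

## 5. The quadratic entropy

We can now say exactly when the conclusion of Theorem 1 holds without the approximation.

**Theorem 4.** *(a) Let $r\ge2$ and let $\Lambda$ be a penalty. In either of the classes $\mathcal F$ and $\mathcal G_r$, the quadratic entropy minimizes $AI_\Lambda$ if and only if*

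$$\int_0^1\Lambda\big(\rho z(1-z)\big)\,dz\ge2\rho\int_0^1\Lambda'\big(\rho z(1-z)\big)\,(1-z)\,\big[1-2\rho z(2-z)\big]_+\,dz. \tag{20}$$

*(b) For $r=2$ and $r=3$, no penalty satisfies (20).*

*(c) For $r\ge4$ there is a finite $q_r>2$ such that $\Lambda(u)=u^q$, $q\ge1$, satisfies (20) if and only if $q\ge q_r$. The sequence $q_r$ is strictly decreasing, and $q_r<3$ for all large $r$.*

*Proof.* For $s=0$ we have $y-c\in I_c$ exactly when $c<W(y)$, where $W$ is the width of $H_2$. Hence

$$E(0)=AI_\Lambda(H_2)-\int_0^\rho\Lambda'(W(y))\,(1-2y)_+\,dy.$$

By (9) and the substitution $y=\rho z(2-z)$, condition (20) means $E(0)\ge0$. If it holds, Theorem 2(c) applies. If it fails, Theorem 2(a) provides a strictly better member of $\mathcal F$. This proves (a).

The interval $I_c$ is empty for $c\ge\rho/4$. For $c=\rho(1-v^2)/4$ with $0<v\le1$, its endpoints are $\rho(1\pm v)/2$. Formulas (10) and (13) give $E(0)=\int_{[0,\rho/4)}\varepsilon(c)\,d\nu(c)$, where

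$$\varepsilon(c)=\frac{\rho v^3}6-B(v)_+^2+B(-v)_+^2,\qquad B(v)=\frac12-\rho+\frac{\rho(1+v)^2}4.$$

For $r=2$ this equals $-v/8-v^3/24$. For $r\ge3$ the last term vanishes, since $B(-v)\le B(0)\le0$. For $r=3$ we obtain $\varepsilon(c)=-v^2(4+v^2)/36$. In both cases $\varepsilon<0$, and $\nu([0,\rho/4))>0$. This proves (b).

Let $r\ge4$. The sign of $\varepsilon$ is opposite to that of $B(v)-\sqrt{\rho/6}\,v^{3/2}$. The latter function is negative at 0 and positive at 1. It is strictly increasing, because $B'(v)\ge\rho\sqrt v>\sqrt{3\rho v/8}$. So there is $c_r\in(0,\rho/4)$ with $\varepsilon<0$ on $[0,c_r)$ and $\varepsilon>0$ on $(c_r,\rho/4)$.

For $q=1$ we have $E(0)=\varepsilon(0)<0$. For $q>1$ we have $d\nu=q(q-1)c^{q-2}dc$, so $E(0)$ has the sign of

$$\int_0^{\rho/4}\varepsilon(c)\,(c/c_r)^{q-2}\,dc.$$

This integral is continuous and strictly increasing in $q$. It tends to $-\infty$ as $q\downarrow1$ and to $+\infty$ as $q\to\infty$. Its unique zero is the threshold $q_r$.

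For power penalties, (20) becomes

$$\int_0^1z^q(1-z)^q\,dz\ge2q\int_0^1z^{q-1}(1-z)^q\,\big[1-2\rho z(2-z)\big]_+\,dz.$$

The right side is continuous and strictly decreasing in $\rho$, so $q_{r+1}<q_r$. At $\rho=1$ and $q=2$ the two sides are $1/30$ and $2\sqrt2/15-3/20>1/30$. Hence $q_r>2$ for every $r\ge4$. At $\rho=1$ and $q=3$ they are $1/140$ and $5/32-(1+3\sqrt2)/35<1/140$. Hence $q_r<3$ for large $r$. ∎

The limiting criterion $q=\infty$ is the maximal inaccuracy $\sup_yW(y)$, which equals $\rho/4$ for $H_2$.

**Theorem 5.** *For $r\ge3$ the quadratic entropy minimizes the maximal inaccuracy over $\mathcal G_r$, and hence over $\mathcal F$. For $r=2$ it minimizes it over neither class.*

*Proof.* Let $r\ge3$ and $H\in\mathcal G_r$. Put $x_0=1-3\rho/4\in[1/r,1/2]$. The number $M_{\rho/2}\psi$ is the value at $x_0$ of the chord of $\psi$ over $[1/(2r),1-\rho/2]$. The number $y=N_{3\rho/4}\psi$ is the value at $x_0$ of a chord over a subinterval of $[1/r,1/2]$. Monotonicity and convexity of $\psi$ give

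$$N_{\rho/2}\psi\le y\le M_{\rho/2}\psi.$$

Thus both $(\rho/2,y)$ and $(3\rho/4,y)$ belong to $\mathcal R$, and $W(y)\ge\rho/4$.

For $r=2$ take $S_{1,1/4}$. Its lower bound is $7e/8$. By (11), the difference of its bounds has maximum $49/512$, attained at $e=9/32$. Its maximal inaccuracy is therefore $\frac87\cdot\frac{49}{512}=\frac7{64}<\frac18$. ∎

## 6. Conclusions

Under the smooth approximation of [7], the quadratic entropy is optimal in $\mathcal G_r$ for every penalty. With the exact bounds, the optimal f-entropy is $S_{1,s}$, where $s$ is the critical value determined by (13). It differs from the quadratic entropy for every $r$ when the mean or the mean square of the width is minimized. The quadratic entropy is optimal for sufficiently high powers of the width when $r\ge4$, and for the maximal width when $r\ge3$.

The uniqueness in Theorem 2(a) also settles the status of the classical indices. For $s>0$ the profile $\psi_{1,s}$ is not twice differentiable at $1-s$. Consequently, an f-entropy whose profile is smooth and not affine is optimal for no penalty and no $r$. This applies to the power entropies of orders $0<\alpha<2$, including Shannon's entropy, and to the indices of Emlen, Ferreri and Good for the parameters at which they are f-entropies [7].

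## References

[1] Fano R.M.: Transmission of Information: A Statistical Theory of Communications. New York: MIT Press; 1961.

[2] Kovalevsky V.A.: The problem of character recognition from the point of view of mathematical statistics. In: Character Readers and Pattern Recognition. New York: Spartan Books; 1968:3-30.

[3] Ben-Bassat M.: f-entropies, probability of error, and feature selection. Information and Control. 1978;39:227-242.

[4] Vajda I., Vašek K.: Majorization, concave entropies and comparison of experiments. Problems of Control and Information Theory. 1985;14:105-115.

[5] Vajda I., Zvárová J.: On generalized entropies, Bayesian decisions and statistical diversity. Kybernetika. 2007;43:675-696.

[6] Morales D., Vajda I.: Generalized information criteria for Bayes decisions. Kybernetika. 2012;48:714-749. Earlier version: Research Report 2274, ÚTIA AV ČR; 2010.

[7] Horáček M.: On the relation between generalized entropy and the Bayes decision error. European Journal for Biomedical Informatics. 2010;6(1):38-42.

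[8] Zvárová J.: On measures of statistical dependence. Časopis pro pěstování matematiky. 1974;99:15-29.

[9] Csiszár I.: Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. Publ. Math. Inst. Hungar. Acad. Sci. 1963;8:85-107.

[10] Liese F., Vajda I.: On divergences and informations in statistics and information theory. IEEE Transactions on Information Theory. 2006;52:4394-4412.

[11] Huber P.J.: Robust estimation of a location parameter. Annals of Mathematical Statistics. 1964;35:73-101.

[12] Matheron G.: Random Sets and Integral Geometry. New York: Wiley; 1975.

[13] Karlin S., Novikoff A.: Generalized convex inequalities. Pacific Journal of Mathematics. 1963;13:1251-1279.
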